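# Truthful Contextual Bandit Mechanisms with Square-Root Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pay-per-click auction that learns from contexts must cope with strategic advertisers and corrupted clicks. For $K$ advertisers, $T$ rounds, $C$ corrupted rounds and an arbitrary finite class of experts, Xu, Kumar and Abernethy (2023) obtained welfare regret $\tilde O(K^{4/3}T^{2/3}+K^{2/3}T^{1/3}/\alpha^2+C/\alpha+KC)$, assuming that advertisers forgo gains below $\alpha$ in each round. We remove this assumption and reach the optimal dependence on $T$. Our mechanism is exactly truthful and has regret $\tilde O(K^{17/4}\sqrt T)+O(C)$ under truthful bidding, without knowing $C$. It remains exactly truthful when up to $K^{3/4}\sqrt T$ rounds are corrupted obliviously. A second, simpler mechanism is truthful in each round at every corruption level and has regret $\tilde O(K^{2/3}T^{2/3})+C$.

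## 1 Introduction

An advertising platform that charges per click needs two pieces of information to fill a slot efficiently: what a click is worth to each advertiser, and how likely each ad is to be clicked. It elicits the first through bids and learns the second by displaying ads. These tasks interfere. If bids influence which data are collected, an advertiser may misreport in order to change what the platform learns.

Without contexts this conflict is well understood. Deterministic mechanisms that are truthful for every realization of the clicks have regret $\Omega(T^{2/3})$ [5, 8]. Randomized mechanisms that are truthful in expectation achieve $\tilde O(\sqrt{KT})$. This was shown by Babaioff, Kleinberg and Slivkins [4] for stochastic clicks, and recently by Hu and Simchi-Levi [13] for adversarial clicks.

We study the contextual problem of Xu, Kumar and Abernethy [20], where the platform competes with the best of $m$ experts, each mapping contexts to ads. Treating experts as arms does not solve it: the regret would be polynomial in $m$, and a single bid changes the rewards of many experts at once. The $\epsilon$-greedy mechanism of [20] has regret
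$$\tilde O\big(K^{4/3}T^{2/3}+K^{2/3}T^{1/3}/\alpha^2+C/\alpha+KC\big)\tag{1}$$
if agents are *$\alpha$-rational*, meaning that they report truthfully in any round where lying gains at most $\alpha$. Throughout, $\tilde O$ hides powers of $\log(mKT)$. To our knowledge, no truthful mechanism was known to beat $T^{2/3}$ for arbitrary expert classes with polylogarithmic dependence on $m$.

Our main result (Theorem 9) is an exactly truthful mechanism with regret
$$\tilde O\big(K^{17/4}\sqrt T\big)+O(C).$$
The exponent of $T$ is optimal even without incentives [3]. The regret bound holds for truthful bids against an adaptive adversary of any unknown level $C$. For $C\le K^{3/4}\sqrt T$, truthfulness is exact against an oblivious adversary. In the same range, against an adaptive adversary that does not see bids or prices, a lie gains at most $1/T$ over the whole horizon. A larger tolerance can be chosen at a proportional cost in regret.

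This mechanism uses the random rebates of [4], and its dependence on $K$ and on the logarithms is large. We therefore also give a mechanism without rebates, with regret $\tilde O(K^{2/3}T^{2/3})+C$, in which even $0$-rational agents bid truthfully at every corruption level (Theorem 7). Up to logarithms, it improves on (1) for all values of the parameters.

**Other related work.** Square-root rates with contexts have been given under additional structure or weaker incentives. Abhishek, Jain and Gujar [1] assume linear click-through rates. Zhang and Luo [21] bound revenue regret under realizability, with truthfulness only within a round. For procurement with finitely many contexts, Chen, Feng and Zhao [7] obtain $T^{2/3}$ with exact truthfulness and $\sqrt T$ with approximate truthfulness. Without contexts, [13] is stronger than our result both in $K$ and in its incentive guarantee.

We build on several known ideas. The payments come from [4]. Our exploration satisfies the low-regret, low-variance conditions of [9, 2], using a bonus like that of [6]. Corruption is discounted across epochs as in [12]. Exploitation is an exponential mechanism [17, 14], and mixing in a strictly incentivizing rule follows [18]. Like [13], we show that the direct effect of a bid outweighs its effect through learning. What is new is how we achieve this for an expert class: exploration sees bids only through noise of a learned scale, and exploitation is made responsive at that same scale. Theorem 7 applies the minimax method of [15] to forecasts that serve all bid profiles at once, in the spirit of [11, 19].

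## 2 Preliminaries

We use the model of [20]. There is a set $\mathcal A$ of $K\ge2$ agents, and agent $a$ has a private value $\mu(a)\in[0,1]$ per click. There is also a class $\mathcal H$ of $m$ experts $h:\mathcal X\to\mathcal A$.

In each round $t\le T$, a context $x^t$ and a click vector $\tilde c^t\in\{0,1\}^K$ are drawn, i.i.d. across rounds, with $\mathbb E[\tilde c^t(a)\mid x^t]=\rho(a,x^t)$. Neither $\rho$ nor the context distribution is known. Agents bid in $[0,1]$ without seeing the context. The platform sees $x^t$, displays an agent $a^t$, observes $c^t(a^t)$, and charges a price if there is a click. Until Section 4, $c^t=\tilde c^t$.

**Objective.** The click probability that expert $h$ induces for agent $a$, and the reported welfare of $h$ under bids $b$, are
$$\Pi(a,h)=\mathbb E_x\big[\rho(a,x)\mathbf 1\{h(x)=a\}\big],\qquad R(h,b)=\sum_a b(a)\Pi(a,h).$$
Functions of experts are extended linearly to distributions over experts. The expected regret is
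$$\mathrm{Reg}(T)=T\max_h R(h,\mu)-\mathbb E\sum_t\mu(a^t)c^t(a^t).$$

**Incentives.** An agent's utility is the value of her clicks minus her payments.

**Definition 1 (Truthful mechanism).** A mechanism is *$\alpha$-truthful* if, in every instance and for all strategies of the others, no agent can raise her expected utility over the $T$ rounds by more than $\alpha$ by deviating from always bidding her value. It is *truthful* if $\alpha=0$.

The case $\alpha=0$ is Definition 1 of [20]. Our main mechanism reads only the bids of the first round, so a strategy amounts to a single bid. For an allocation rule of this kind, let $X_a(b)$ be the expected total number of clicks of agent $a$.

**Definition 2 (Monotone allocation rule).** The rule is *$\alpha$-monotone* if $X_a(b')\ge X_a(b)-\alpha$ whenever $b'$ is obtained from $b$ by raising $b(a)$.

## 3 Contextual bandit mechanisms

Payments can be handled by the self-resampling procedure of [4]. Let $\tau=T^{-1/2}$. Independently for each agent, do the following.

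- With probability $1-\tau$, pass her bid $b(a)$ to the allocation rule and charge $b(a)$ per click.
- Otherwise, pass $b(a)U^{1/(1-\tau)}$, with $U$ uniform on $[0,1]$, and charge $b(a)(1-1/\tau)$ per click. This is a rebate.

**Lemma 1 (after [4]).** *Self-resampling turns an $\alpha$-monotone rule into an $\alpha$-truthful mechanism in which no price exceeds the bid. Suppose that on every input $b$ the rule has $\mathbb E\sum_t b(a^t)c^t(a^t)\ge T\max_hR(h,b)-r$. Then under truthful bidding $\mathrm{Reg}(T)\le r+\sqrt T$.*

**Perfect information.** Suppose $\Pi$ were known, and we drew a policy $y$ from a fixed menu with probability proportional to $w(y)e^{\beta R(y,b)}$. The derivative of agent $a$'s click rate in her bid would be $\beta\operatorname{Var}\Pi(a,y)\ge0$.

When $\Pi$ must be learned, cheap exploration has to favor experts that are nearly optimal for $b$. A bid then also acts through the data, and this effect has no definite sign. We will make it rare, and choose $w$ so that the variance above is large enough to cover it.

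### 3.1 Exploring with noisy bids

Let $D$ be a sufficiently large absolute constant. Let $\bar C\ge0$ be a tolerance parameter, equal to $0$ in this section. Set
$$\ell=D\ln(mKT),\quad M=\ell\sqrt K,\quad \epsilon=K^{-3/2}\ell^{-3},\quad \theta=K^{-2}\ell^{-3},\quad \eta=T^{-3},$$
$$N=\big\lceil K^{17/4}\ell^8\sqrt T+K^{7/2}\ell^6\bar C\big\rceil .$$
The analysis also uses $\nu=K^{-3}\ell^{-6}$ and $\gamma=K^{-1}\ell^{-2}$. In the lemmas and proofs, constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute and do not depend on $D$.

If $T<2N$, we display uniformly random ads for free, and the theorems about this mechanism are trivial. So assume $T\ge2N$. Let $J$ be the largest integer with $N(2^{J+1}-2)\le T$. Epoch $j<J$ has $n_j=N2^j$ rounds, and epoch $J$ has the remaining $n_J$ rounds. Put $\delta_j=2^{-j}$ and $\beta_j=\ell/\delta_j$. Then $N\le n_j\delta_j\le3N$.

Let $\bar{\mathcal H}$ consist of the mixtures $(1-w)h+wh'$ with $h,h'\in\mathcal H$ and $w\in\{0,1/T,\dots,1\}$. Each ordered pair $\omega=(\pi,\pi')\in\mathcal P:=\bar{\mathcal H}^2$ defines a distribution over experts,
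$$y_\omega=\frac{\pi+\pi'}2+\frac{\pi-\pi'}{80\ell}.$$

---

**Algorithm 1: Noisy-bid allocation.** The input is a bid profile $b$. Start with $\hat\Pi_0\equiv0$, $\Gamma_0\equiv1$ and $S_0=\emptyset$. Write $\hat R_j(h,v)=\sum_av(a)\hat\Pi_j(a,h)$. In epoch $j=1,\dots,J$:

1. **Activate.** Compute
$$\hat L_j(a)=\min_{u\in\mathbb R}\max_h\frac{|\hat\Pi_{j-1}(a,h)-u|}{\Gamma_{j-1}(h)},\qquad S_j=S_{j-1}\cup\{a:\hat L_j(a)>\theta\}.$$
Let $\tilde b_j$ equal $b$ on $S_j$ and $0$ elsewhere.

2. **Perturb.** Independently for each $a\in S_j$, draw $z_j(a)$ uniformly from the interval with center $b(a)$ and radius $1/(M\max\{\hat L_j(a),\theta\})$. Put $z_j(a)=0$ for $a\notin S_j$. Set
$$\Gamma_j(h)=\min\Big\{1,\ \delta_j+\max_{h'}\hat R_{j-1}(h',z_j)-\hat R_{j-1}(h,z_j)\Big\}.$$

3. **Choose a policy.** Draw $i\in\mathcal A$ uniformly. Then draw $\omega_j=(\pi,\pi')\in\mathcal P$ with probability proportional to
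$$\Big(\frac{\theta\delta_j}{500}+\big|\hat\Pi_{j-1}(i,\pi)-\hat\Pi_{j-1}(i,\pi')\big|\Big)^{\ell}\exp\big(\beta_j\hat R_{j-1}(y_{(\pi,\pi')},\tilde b_j)\big).$$

4. **Play.** Reset $q^t$ to the uniform distribution on $\mathcal H$. In each round $t$ of the epoch, let
$$p^t(a)=(1-\delta_j)\,q^t\{h:h(x^t)=a\}+\delta_j/K.$$
With probability $\epsilon$, *explore* by drawing $a^t\sim p^t$. Otherwise *exploit* by following an expert drawn from $y_{\omega_j}$. In either case update
$$q^{t+1}(h)\propto q^t(h)\,e^{(B^t(h)-\Gamma_j(h))/2},\qquad B^t(h)=\frac{\delta_j}{Kp^t(h(x^t))}.$$

5. **Estimate.** Summing over the explore rounds of this epoch, set
$$\hat\Pi_j(a,h)=\frac1{n_j}\sum_t\frac{\mathbf 1\{a^t=a=h(x^t)\}\,c^t(a)}{\epsilon\,p^t(a)}.$$

---

The **noisy-bid mechanism** applies self-resampling to the following allocation rule. Round the bids down to multiples of $\eta$. With probability $1-\eta$, run Algorithm 1. Otherwise run the *linear rule*, which in every round displays $a$ with probability $\frac1K\big(1+b(a)-\frac1K\sum_ib(i)\big)$.

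We first show that exploration is cheap according to the estimated gaps $\Gamma_j$, and still covers every expert.

**Lemma 2.** *For every sequence of contexts and every $h$, the sums over epoch $j$ satisfy*
$$\sum_t\Gamma_j(q^t)\le12n_j\delta_j,\qquad\sum_t\frac1{p^t(h(x^t))}\le\frac{6Kn_j\Gamma_j(h)}{\delta_j}.$$

To compare neighboring bids, we fix a *reference profile* $b$ and let Algorithm 1 run on any input $b^\circ\in[0,1]^K$ with $\|b^\circ-b\|_\infty\le\eta$. Let $h^*$ maximize $R(\cdot,b)$, and define
$$\Delta(h)=R(h^*,b)-R(h,b),\qquad G_j=\delta_j+\Delta,\qquad L_j(a)=\max_h\frac{|\Pi(a,h)-\Pi(a,h^*)|}{G_j(h)}.$$
The *sensitivity* $L_j(a)$ is nondecreasing in $j$ and at most $1/\delta_j$. It measures how quickly the set of nearly optimal experts changes with $b(a)$.

We say that epoch $j\ge2$ has an *accurate start* if there is a number $u$ such that, for all $a$ and $h$,
$$\begin{aligned}
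&\Gamma_{j-1}(h)\ge G_{j-1}(h)/4,\\
&|\hat\Pi_{j-1}(a,h)-\Pi(a,h)|\le8\nu G_j(h),\\
&|\hat R_{j-1}(h,\tilde b_j)-R(h,b)-u|\le12K\theta G_j(h).
\end{aligned}\tag{2}$$
For a given input, this event is determined by the history before epoch $j$.

**Lemma 3.** *With probability at least $1-T^{-30}$, every epoch $j\ge2$ has an accurate start and $\Gamma_J\ge G_J/4$.*

The next lemma says that step 3 barely depends on which accurate estimates it receives, yet responds to the bid of a sensitive agent.

**Lemma 4.** *Fix $a$ and $j\ge2$, and write $L=L_j(a)$. There are numbers $\bar\phi,\sigma\in[0,1]$, which do not depend on the history or on $b^\circ$, with the following properties. Given a history with an accurate start, let $\phi(r)$ be the mean of $\Pi(a,y_{\omega_j})$ when step 3 is run with $b^\circ(a)$ raised by $r\in[0,\eta]$.*

1. *$|\phi(r)-\bar\phi|\le O(\gamma\sigma)+e^{-\ell}$.*
2. *If $L\ge\theta/5$, then $L=O(\sqrt K\beta_j\sigma)$.*
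3. *If $L\ge\theta/5$ and $a\in S_j$, then $\phi(\eta)-\phi(0)\ge\eta\beta_j\sigma^2/8-2e^{-\ell}$. Moreover, the laws of $\omega_j$ for $r=0$ and $r=\eta$ are within total variation distance $O(\eta\ell L)$.*

Part 2 is the reason for sampling pairs. When $i=a$, the first factor in step 3 selects two nearly optimal policies that give $a$ click rates as different as possible. The order of the pair then supplies variance.

**Theorem 5.** *The noisy-bid mechanism is truthful.*

In outline, raising a bid by $\eta$ changes the draws $(z_j,\omega_j)$ with probability $O(\eta ML)$. If they change, the agent's later click rate moves by only $O(\gamma\sigma+\epsilon\delta_jL)$. The product is smaller than the direct gain, which has order $\eta\beta_j\sigma^2$. The bid of an agent with very low sensitivity is ignored, and the linear rule pays for the rare failures of Lemma 3.

**Theorem 6.** *Under truthful bidding, the noisy-bid mechanism has $\mathrm{Reg}(T)=O\big(K^{17/4}\sqrt T\log^{10}(mKT)\big)$.*

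Each of the $O(\log T)$ epochs plays policies whose average gap is $\tilde O(\delta_j)$, and therefore costs $\tilde O(N)$.

## 4 Robustness against data corruption

**Adversarial corruptions.** As in [16, 20], an adversary may replace $\tilde c^t$ by another vector $c^t\in\{0,1\}^K$ in at most $C$ rounds, and $C$ is unknown. It sees the past, the pair $(x^t,\tilde c^t)$ and the platform's current distribution over agents. It does not see the platform's coins for round $t$. Our regret bounds hold against every such adversary. For incentives we distinguish two kinds.

- A *bid-blind* adversary adapts to contexts, clicks, displayed ads and the platform's distributions, but is not shown bids or prices.
- An *oblivious* adversary fixes in advance the corrupted rounds and, for each of them, a map $(x^t,\tilde c^t)\mapsto c^t$. Random choices made in advance are covered by conditioning. Every oblivious adversary is bid-blind.

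### 4.1 Warm up: truthfulness at every corruption level

If $T^{2/3}$ regret is acceptable, learning can ignore the bids. Instead of following an expert, we learn weights for a second-price auction that competes with the experts for all bid profiles simultaneously.

Let $V=\{0,1/T,\dots,1\}^K$. For $f\in\mathbb R^K_{\ge0}$, let $A_f(v)$ be the first agent maximizing $v(a)f(a)$. The maps $A_f:V\to\mathcal A$ form a finite set $\mathcal F$. For $A\in\mathcal F$ and $c\in\mathbb R_{\ge0}^K$, put
$$r^t(A,c;h,v)=v(h(x^t))\,c(h(x^t))-v(A(v))\,c(A(v)).$$
In this subsection only, let $d=\ln m+K\ln(T+1)$ and $\epsilon=\min\{1,(Kd/T)^{1/3}\}$.

---

**Algorithm 2: Learned second-price auction.** Start with $w^1$ uniform on $\mathcal H\times V$. In round $t$:

1. Choose a distribution $Q^t$ on $\mathcal F$, as a function of $w^t$ and $x^t$, such that $\mathbb E_{A\sim Q^t}\mathbb E_{(h,v)\sim w^t}\,r^t(A,c;h,v)\le0$ for all $c\ge0$.
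2. With probability $\epsilon$, display a uniformly random agent $a^t$ for free. Set $\hat c^t(a)=\frac K\epsilon c^t(a)\mathbf 1\{a=a^t\}$.
3. Otherwise, set $\hat c^t=0$, round the current bids down to $v\in V$, draw $A\sim Q^t$, and display $A(v)$. Her price per click is the least grid bid with which she would still win under $A$.
4. Update $w^{t+1}(h,v)\propto w^t(h,v)\exp\big(\frac{\epsilon^2}K\mathbb E_{A\sim Q^t}r^t(A,\hat c^t;h,v)\big)$ for all $(h,v)$.

---

**Theorem 7.** *Algorithm 2 is well defined. In every round, truthful bidding maximizes each agent's utility for that round, even if she sees the context. Under truthful bidding, against any adversary of level $C$,*
$$\mathrm{Reg}(T)\le4T^{2/3}K^{1/3}\big(\ln m+K\ln(T+1)\big)^{1/3}+C+1.$$
*If the bids of the first round are used throughout, the mechanism is truthful against every oblivious adversary, whatever its level.*

This is consistent with the negative result of [20] for observed contexts, which concerns mechanisms that follow the best expert.

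### 4.2 Corruption with square-root regret

Algorithm 1 uses the data of an epoch directly only in the next epoch, so the influence of a corruption fades. Let $C_j$ count the corrupted rounds of epoch $j$. Define $E_1=0$ and $E_j=E_{j-1}/4+C_{j-1}/n_{j-1}$. Then
$$\sum_jN2^jE_j\le4C,\tag{3}$$
because each term equals half of the previous one plus $2C_{j-1}$.

**Lemma 8.** *Against any adversary, with probability at least $1-T^{-30}$ there are numbers $u_j$ such that, for all $a$ and $h$,*
$$G_j(h)/3-3E_j\le\Gamma_j(h)\le2G_j(h)+3E_j\qquad(j\ge1),\tag{4}$$
$$|\hat\Pi_{j-1}(a,h)-\Pi(a,h)|\le4\nu G_j(h)+E_j\qquad(j\ge2),\tag{5}$$
$$|\hat R_{j-1}(h,\tilde b_j)-R(h,b)-u_j|\le8K\theta G_j(h)+E_j\qquad(j\ge2).\tag{6}$$
*If $C\le\bar C$, these inequalities imply the conclusion of Lemma 3.*

We can now state the main result.

**Theorem 9.** *For every $\bar C\ge0$, the noisy-bid mechanism has the following properties.*

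1. *It is truthful against every oblivious adversary of level $C\le\bar C$.*
2. *It is $(1/T)$-truthful against every bid-blind adversary of level $C\le\bar C$.*
3. *Under truthful bidding, against any adversary of any level $C$,*
$$\mathrm{Reg}(T)=O(N\log^2T+C)=\tilde O\big(K^{17/4}\sqrt T+K^{7/2}\bar C\big)+O(C).$$

*In particular, $\bar C=K^{3/4}\sqrt T$ gives regret $\tilde O(K^{17/4}\sqrt T)+O(C)$.*

**Conclusion.** For a fixed number of agents, exact truthfulness costs only logarithmic factors in the worst-case regret of contextual bandits with an arbitrary expert class. We have not determined the optimal dependence on $K$ or $\log m$. We also leave open whether square-root regret is possible without rebates, or with truthfulness at all corruption levels simultaneously.

## A Appendix

### A.1 Proofs

The parameters of Section 3.1 satisfy
$$K\theta=\frac\nu\theta=\frac\gamma\ell,\qquad n_j\delta_j^2\ge\frac{N^2}T\ge\frac{K\ell}{\epsilon\nu^2},\qquad\bar C\le\theta\epsilon N\le\nu N,\qquad J\le\frac{2\ell}D.\tag{7}$$
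Since $T\ge2N$, each of $1/\nu$, $K/\epsilon$, $JM$ and $1/\delta_j$ is at most $T/2$, and $T$ is large when $D$ is large. We also have $|\mathcal P|\le m^4(T+1)^2\le e^\ell$.

**Proof for Lemma 1.** Fix the other agents' bids. Let $X(u)$ be the expected number of clicks of $a$ when $u$ is passed to the rule, averaged over the resampling of the others. If she bids $u>0$ and is resampled, her expected number of clicks is
$$Y(u)=\int_0^1X\big(uw^{1/(1-\tau)}\big)\,dw=(1-\tau)u^{\tau-1}\int_0^uX(s)s^{-\tau}\,ds.$$
Overall she expects $Z(u)=(1-\tau)X(u)+\tau Y(u)$ clicks. Differentiating gives $(uY(u))'=Z(u)$ almost everywhere. Her expected payment is therefore
$$uZ(u)-uY(u)=uZ(u)-\int_0^uZ(s)\,ds.$$
With value $v$, her gain from bidding $u$ instead of $v$ is $\int_v^u(Z(s)-Z(u))\,ds$. The bid passed to the rule is her bid times an independent factor, so $Z$ is $\alpha$-monotone. Hence the gain is at most $\alpha$.

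Under truthful bidding, the profile $b$ passed to the rule satisfies $b\le\mu$ and $\mathbb Eb\ge(1-\tau)\mu$. For every $h$, the expected welfare is thus at least $T\,\mathbb ER(h,b)-r\ge TR(h,\mu)-\tau T-r$. ∎

**Proof for Lemma 2.** We drop the index $j$. Both $B^t$ and $\Gamma$ take values in $[0,1]$, and $\min\Gamma=\delta$. Since $p^t(a)\ge\frac12q^t\{h:h(x^t)=a\}$, we have $B^t(q^t)\le2\delta$.

Using $e^s\le1+s+s^2$ for $|s|\le1$, and $(B^t-\Gamma)^2\le B^t+\Gamma$, we get
$$\ln\sum_hq^t(h)e^{(B^t(h)-\Gamma(h))/2}\le\tfrac34B^t(q^t)-\tfrac14\Gamma(q^t)\le\tfrac32\delta-\tfrac14\Gamma(q^t).$$
For each $h$, the left sides sum to at least $\frac12\sum_t(B^t(h)-\Gamma(h))-\ln m$. As $\ln m\le n\delta$, this gives
$$2\sum_tB^t(h)+\sum_t\Gamma(q^t)\le2n\Gamma(h)+6n\delta+4\ln m\le12n\Gamma(h).$$
The second claim follows directly. The first follows by taking $h$ to minimize $\Gamma$. ∎

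**Proof for Lemmas 8 and 3.**

*Estimation error.* Fix $j$, $h$, and a vector $v$ that is either $b^\circ$ or a coordinate vector. Condition on everything up to the first round of epoch $j$.

The contribution of round $t$ to $n_j\hat R_j(h,v)$ lies in $[0,K/(\epsilon\delta_j)]$. Given the past, $x^t$ and $c^t$, it has mean $v(h(x^t))c^t(h(x^t))$ and second moment at most $1/(\epsilon p^t(h(x^t)))$. By Lemma 2, the conditional variances sum to at most $6Kn_j\Gamma_j(h)/(\epsilon\delta_j)$. By Lemma 10 and (7), the sum deviates from the sum of its conditional means by more than $n_j\nu\Gamma_j(h)/2$ with probability at most
$$2\exp\Big(-\frac{n_j\nu^2\epsilon\delta_j\Gamma_j(h)}{72K}\Big)\le2e^{-\ell/72}.$$

Replacing $c^t$ by $\tilde c^t$ changes the sum of the means by at most $C_j$. By Hoeffding's inequality, the resulting i.i.d. sum is within $n_j\nu\delta_j/4$ of $n_jR(h,v)$, except with probability $2e^{-\ell/8}$. Finally, $|R(h,b^\circ)-R(h,b)|\le\eta\le\nu\delta_j/4$. Outside the exceptional events, therefore,
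$$|\hat\Pi_j(a,h)-\Pi(a,h)|,\ \ |\hat R_j(h,b^\circ)-R(h,b)|\ \le\ \nu\Gamma_j(h)+C_j/n_j.\tag{8}$$

*Noise in the bids.* Let $u(a)$ attain the minimum defining $\hat L_j(a)$. Given the history before epoch $j$, the sum
$$\xi_j(h)=\sum_{a\in S_j}\big(z_j(a)-b^\circ(a)\big)\big(\hat\Pi_{j-1}(a,h)-u(a)\big)$$
has at most $K$ independent centered terms, each bounded in absolute value by $\Gamma_{j-1}(h)/M$. By Hoeffding's inequality,
$$|\xi_j(h)|\le\Gamma_{j-1}(h)/100\tag{9}$$
except with probability $2e^{-\ell^2/20000}$. For large $D$, a union bound shows that (8) and (9) hold for all $j,a,h$ with probability at least $1-T^{-30}$. We work on this event.

*Induction.* Inequality (4) holds for $j=1$, since $\Gamma_1\equiv1/2$ and $1/2\le G_1\le3/2$. Suppose it holds for $j-1$. Then $\Gamma_{j-1}\le4G_j+3E_{j-1}$, and (8) gives (5).

Every $a\notin S_j$ satisfies $|\hat\Pi_{j-1}(a,h)-u(a)|\le\theta\Gamma_{j-1}(h)$. So, with $u_j=-\sum_{a\notin S_j}b^\circ(a)u(a)$,
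$$|\hat R_{j-1}(h,\tilde b_j)-R(h,b)-u_j|\le(\nu+K\theta)\Gamma_{j-1}(h)+C_{j-1}/n_{j-1}.$$
This gives (6), because $\nu\le K\theta$ and $K\theta$ is small.

Adding (9), we see that $\hat R_{j-1}(h,z_j)$ equals $-\Delta(h)+f(h)$ plus a constant, where
$$|f(h)|\le\Gamma_{j-1}(h)/50+C_{j-1}/n_{j-1}\le G_j(h)/10+E_j.$$
It follows that $|\max_h(-\Delta(h)+f(h))|\le\delta_j/10+E_j$. Before truncation at $1$, the value $\Gamma_j(h)$ is thus within $G_j(h)/5+2E_j$ of $G_j(h)$. Since $G_j\le3/2$, inequality (4) follows.

*Small corruption.* If $C\le\bar C$, then (3) and (7) give $E_j\le4\nu\delta_j\le4\nu G_j$. Now (4)–(6) imply (2), and also $\Gamma_J\ge G_J/4$. Lemma 3 is the case $C=0$. ∎

**Proof for Lemma 4.** We drop the epoch indices and put $\theta'=\theta/500$. For $\omega=(\pi,\pi')$ and $i\in\mathcal A$, define
$$s(\omega)=\frac{G(\pi)+G(\pi')}\delta,\qquad d_i(\omega)=\theta'\delta+|\Pi(i,\pi)-\Pi(i,\pi')|,$$
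$$\lambda_i=\delta(\theta'+L(i)),\qquad F_i(\omega)=\frac{d_i(\omega)}{\lambda_i}e^{-\Delta(y_\omega)/\delta}.$$
Let $\mathcal P_0=\{\omega:s(\omega)\le40\}$, and let $g_i$ be the distribution on $\mathcal P_0$ proportional to $F_i^\ell$. Writing $Y(\omega)=\Pi(a,y_\omega)$, we set
$$\bar\phi=\frac1K\sum_i\mathbb E_{g_i}Y,\qquad\sigma^2=\frac1K\sum_i\operatorname{Var}_{g_i}Y.$$

*Bounds on $F_i$.* We have $s\ge2$, $d_i\le\lambda_is$ and $\Delta(y_\omega)\ge\delta(s-2)/4$. Hence
$$F_i\le se^{-(s-2)/4}.\tag{10}$$
Let $h$ attain $L(i)$. Since $1/T\le\delta/G(h)\le1$, some multiple $w$ of $1/T$ lies in $[\delta/(2G(h)),\,\delta/G(h)]$. The pair $\omega_i^*=((1-w)h^*+wh,\ h^*)$ satisfies $s\le3$, $d_i\ge\lambda_i/2$ and $\Delta(y_{\omega_i^*})\le\delta$. Hence
$$F_i(\omega_i^*)\ge1/(2e).\tag{11}$$

*Comparison with step 3.* Let $\hat d_i$ be $d_i$ computed from $\hat\Pi$. We use (2) and $G(y_\omega)\le\delta s$ to bound three errors.

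- Both $d_i$ and $\hat d_i$ are at least $\theta'\delta$, so $|\ln\hat d_i-\ln d_i|\le8\nu s/\theta'$.
- Up to an additive constant, $\hat R(y_\omega,\tilde b)/\delta$ is within $12K\theta s$ of $-\Delta(y_\omega)/\delta$.
- Up to an additive constant, raising the bid by $r$ changes $\hat R(y_\omega,\tilde b)/\delta$ by at most $\eta(L+8\nu)s\le\gamma s/\ell$.

By (7), step 3 therefore samples, given $i$, proportionally to $\hat F_i^\ell$ for a function $\hat F_i$ with
$$|\ln\hat F_i-\ln F_i|=O(\gamma s/\ell).\tag{12}$$
For large $D$ the right side is at most $s/100$. Then (10) gives $\hat F_i\le40e^{-9.1}<1/50$ outside $\mathcal P_0$, and (11) gives $\hat F_i(\omega_i^*)\ge1/6$. So the sample falls outside $\mathcal P_0$ with probability at most $|\mathcal P|(6/50)^\ell\le e^{-\ell}$.

Let $\hat g_{i,r}$ be the law of the sample conditioned on $\mathcal P_0$, and let $\psi(r)=\frac1K\sum_i\mathbb E_{\hat g_{i,r}}Y$. We have just shown that $|\phi(r)-\psi(r)|\le e^{-\ell}$. By (12),
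$$|\hat g_{i,r}/g_i-1|=O(\gamma)\quad\text{on }\mathcal P_0.\tag{13}$$

*Part 1.* By (13),
$$|\mathbb E_{\hat g_{i,r}}Y-\mathbb E_{g_i}Y|=\big|\mathbb E_{g_i}\big[(\hat g_{i,r}/g_i-1)(Y-\mathbb E_{g_i}Y)\big]\big|=O\big(\gamma\sqrt{\operatorname{Var}_{g_i}Y}\big).$$
Average over $i$ and apply the Cauchy–Schwarz inequality.

*Part 2.* Pairs with $d_a\le\lambda_a/50$ have $F_a\le1/50$, so by (11) their total mass under $g_a$ is at most $e^{-\ell}$. Since $\theta'\le L/100$, every other pair satisfies $|\Pi(a,\pi)-\Pi(a,\pi')|\ge\delta L/100$.

Take such a pair in $\mathcal P_0$ and exchange $\pi$ with $\pi'$. This preserves $s$ and $d_a$. It changes $\Delta(y_\omega)$ by $|\Delta(\pi)-\Delta(\pi')|/(40\ell)\le\delta/\ell$, so the two orders have probabilities within a factor $e$ of each other. It changes $Y$ by at least $\delta L/(4000\ell)$. Conditioning on the unordered pair gives $\operatorname{Var}_{g_a}Y=\Omega(L^2/\beta^2)$. Thus $\sigma^2=\Omega(L^2/(K\beta^2))$.

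*Part 3.* Put $\hat Y(\omega)=\hat\Pi(a,y_\omega)$. On $\mathcal P_0$ we have $|\hat Y-Y|\le320\nu\delta$. By (13), $\hat g_{i,r}\ge g_i/2$, so the variance of $Y$ under $\hat g_{i,r}$ is at least half its variance under $g_i$. Using $\operatorname{Cov}(Y,\hat Y)\ge\frac12\operatorname{Var}Y-\frac12\operatorname{Var}(\hat Y-Y)$, we obtain
$$\psi'(r)=\frac\beta K\sum_i\operatorname{Cov}_{\hat g_{i,r}}(Y,\hat Y)\ge\frac\beta2\Big(\frac{\sigma^2}2-(320\nu\delta)^2\Big).$$
By part 2 and $L\ge\theta/5$, we have $\nu\delta/\sigma=O(\ell\sqrt K\nu/\theta)=O(\ell^{-2})$. Hence $\psi'(r)\ge\beta\sigma^2/8$. Integrating over $[0,\eta]$ proves the first claim.

On $\mathcal P_0$ we also have $|\hat Y-\Pi(a,h^*)|\le40\delta(L+8\nu)=O(\delta L)$. Since $\hat g_{i,\eta}\propto\hat g_{i,0}e^{\eta\beta\hat Y}$, these two laws are within distance $O(\eta\ell L)$. Removing the conditioning adds at most $2e^{-\ell}\le\eta\ell L$. ∎

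**Proof for Theorem 9.** The main task is to show that, against a bid-blind adversary of level at most $\bar C$, Algorithm 1 satisfies
$$X_a(b')-X_a(b)\ge-T^{-20}\tag{14}$$
whenever $b'$ is obtained from $b$ by raising $b(a)$ by $\eta$. We use $b$ as the reference profile for both inputs. Write $L_j=L_j(a)$, and let $\sigma_j$ be the number given by Lemma 4.

*Step 1: coupling the two runs.* Give both runs the same pairs $(x^t,\tilde c^t)$, the same coins of the adversary, and the same coins in step 4. Bids affect a run only through the draws $(z_j,\omega_j)$. As long as these draws have agreed, the histories are identical, and we couple the next draw maximally. After a disagreement we make the draws independently.

Define the following events.

- $\mathcal B_j$: the draws agree in all epochs before $j$.
- $\mathcal G_j$: epochs $2,\dots,j$ have accurate starts in both runs.
- $\mathcal G$: the conclusion of Lemma 3 holds in both runs.

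By Lemma 8, $\Pr(\mathcal G^c)\le\zeta:=2T^{-30}$. Also $e^{-\ell}\le\zeta$. Let $P_j$ be the probability that $a\in S_j$ in the run on $b$. It is nondecreasing in $j$.

An accurate start implies $\hat L_j(a)\le4(L_j+8\nu)$. Since $S_1=\emptyset$ and $L_j$ is nondecreasing, on $\mathcal G_j$ we can have $a\in S_j$ only if $j\ge2$ and $L_j\ge\theta/5$. Call such epochs *live*. Whether an epoch is live is not random.

Consider a history in $\mathcal B_j\cap\mathcal G_j$. If $a\notin S_j$, the next draws have the same law. If $a\in S_j$, the two laws of $z_j$ are within distance $\eta M\max\{\hat L_j(a),\theta\}/2=O(\eta ML_j)$. The same bound holds for $\omega_j$ by Lemma 4(3), as $\ell\le M$, and the two draws are conditionally independent. Summing over the epoch of the first disagreement gives
$$Q_j:=\Pr(\mathcal B_{j+1}^c)\le O(\eta JML_jP_j)+\zeta.\tag{15}$$
Since $\eta JML_j\le1/T$, it follows that
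$$\Pr(\mathcal B_j\cap\mathcal G_j\cap\{a\in S_j\})\ge P_j/2-2\zeta.\tag{16}$$
If $j$ is not live, then no earlier epoch is live, and $Q_j\le\zeta$.

*Step 2: comparing clicks.* We first count the clicks $\sum_t\mathbf 1\{a^t=a\}\tilde c^t(a)$ that $a$ would receive under the uncorrupted vectors. Their expectation in epoch $j$ is
$$(1-\epsilon)n_j\,\mathbb E\,\Pi(a,y_{\omega_j})+\epsilon(1-\delta_j)\,\mathbb E\sum_t\Pi(a,q^t),\tag{17}$$
plus a term from uniform exploration that is the same in both runs. If $j$ is not live, the two runs differ in this expectation by at most $n_j\zeta$. Suppose now that $j$ is live.

For the first term of (17), condition on both histories before epoch $j$. On $\mathcal B_j\cap\mathcal G_j$, the conditional means of $\Pi(a,y_{\omega_j})$ are equal if $a\notin S_j$, and Lemma 4(3) applies otherwise. On $\mathcal G_j\setminus\mathcal B_j$, Lemma 4(1) places both within $O(\gamma\sigma_j)+e^{-\ell}$ of the same number. By (16) and $\eta\beta_j\sigma_j^2\le1$, passing from $b$ to $b'$ changes the first term by at least
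$$n_j\Big(\tfrac1{32}\eta\beta_j\sigma_j^2P_j-O(\gamma\sigma_jQ_j)-O(\zeta)\Big).$$

For the second term, the sequences $q^t$ agree on $\mathcal B_{j+1}$. On $\mathcal G$ we have $G_j\le4\Gamma_j$, so by Lemma 2 each run satisfies
$$\Big|\sum_t\big(\Pi(a,q^t)-\Pi(a,h^*)\big)\Big|\le L_j\sum_tG_j(q^t)\le48n_j\delta_jL_j.$$
The second term thus changes by at most $O(n_j\epsilon\delta_jL_jQ_j+n_j\zeta)$ in absolute value.

It remains to account for corruption. In each run, the actual number of clicks differs from the number just counted by at most $\bar C$, and this correction is the same in both runs on $\mathcal B_{J+1}$. Its contribution is therefore at least $-2\bar CQ_J$. If $J$ is not live, this is $-O(T\zeta)$. If $J$ is live, then $\bar C\le\theta\epsilon N\le5n_J\epsilon\delta_JL_J$, so it is absorbed in the bound for the second term of epoch $J$.

Combining these estimates with (15), we get
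$$X_a(b')-X_a(b)\ge\sum_{j\text{ live}}\eta n_jP_j\Big[\frac{\beta_j\sigma_j^2}{32}-O\big(JML_j(\gamma\sigma_j+\epsilon\delta_jL_j)\big)\Big]-O(T\zeta).$$
By Lemma 4(2) and $\beta_j\delta_j=\ell$,
$$JML_j(\gamma\sigma_j+\epsilon\delta_jL_j)=O\big(JM(\sqrt K\gamma+K\epsilon\ell)\big)\beta_j\sigma_j^2=O(J/\ell)\,\beta_j\sigma_j^2.$$
Since $J/\ell\le2/D$, every bracket is nonnegative for large $D$. This proves (14).

*Step 3: bid-blind adversaries.* Two rounded bids are at most $T^3$ grid steps apart, and the linear rule is used with probability $T^{-3}$. By (14), raising a bid costs an agent at most $T^{-17}+T^{-2}\le1/T$ expected clicks under the full allocation rule. Part 2 follows from Lemma 1.

*Step 4: oblivious adversaries.* The variables $c^t(a)$ are now independent across rounds and unaffected by the mechanism. Put $\Lambda=\sum_t\mathbb Ec^t(a)$. The probability that two or more of them equal $1$ is at most $\Lambda^2$.

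If at most one equals $1$, then by (7), for all $j$ and $h$,
$$0\le\hat\Pi_j(a,h)\le\frac K{\epsilon\delta_jn_j}\le\nu^2\delta_j<\theta\,\Gamma_j(h).$$
In that case $a$ is never activated, and the two runs coincide. Together with (14), this shows that raising the bid by one grid step loses at most
$$\min\{T^{-20},T\Lambda^2\}\le T^{-19/2}\Lambda$$
expected clicks under Algorithm 1.

The same step raises the display probability of $a$ under the linear rule by at least $\eta/(2K)$. Weighted by the probability of using that rule, this gains at least $\eta^2\Lambda/(2K)\ge T^{-7}\Lambda$ expected clicks. The full allocation rule is therefore $0$-monotone, and part 1 follows from Lemma 1.

*Step 5: regret.* Let the adversary be arbitrary, and run Algorithm 1 on $b^\circ=b$. Put
$$\hat\Delta_j=\max_\omega\hat R_{j-1}(y_\omega,\tilde b_j)-\hat R_{j-1}(y_{\omega_j},\tilde b_j)\ge0.$$
The quantity raised to the power $\ell$ in step 3 always lies in $[T^{-3},T^3]$. Lemma 11 therefore gives
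$$\mathbb E\hat\Delta_j\le\frac{\ln|\mathcal P|+6\ell\ln T}{\beta_j}=O(\delta_j\log T).$$

Work on the event of Lemma 8. For $j\ge2$, compare $\omega_j$ with the pair $(h^*,h^*)$ and use (6):
$$\Delta(y_{\omega_j})\le\hat\Delta_j+8K\theta\big(\Delta(y_{\omega_j})+2\delta_j\big)+2E_j.$$
Hence $\Delta(y_{\omega_j})=O(\hat\Delta_j+\delta_j+E_j)$.

The policy used for exploration in round $t$ has gap at most $G_j(q^t)$. By (4) and Lemma 2,
$$\sum_tG_j(q^t)\le36n_j\delta_j+9n_jE_j.$$

Epoch 1 costs at most $6N$. The failure of Lemma 8 costs at most $1$ in expectation, and replacing $\tilde c^t$ by $c^t$ costs at most $C$. By (3), $\sum_jn_jE_j\le12C$. Summing over the $O(\log T)$ epochs, the regret of Algorithm 1 in reported welfare is $O(N\log^2T+C)$. Rounding and the linear rule add at most $2\eta T$, and Lemma 1 adds $\sqrt T$. This proves part 3. ∎

Theorems 5 and 6 are the case $C=\bar C=0$.

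**Proof for Theorem 7.** Consider the finite zero-sum game in which one player picks $A\in\mathcal F$, the other picks a coordinate vector $c$, and the first pays $\mathbb E_{(h,v)\sim w^t}r^t(A,c;h,v)$. The payoff is linear in $c$. Against a mixed strategy with mean $c$, the choice $A_c$ gives $r^t(A_c,c;h,v)\le0$ for every $(h,v)$. The minimax theorem therefore provides a distribution $Q^t$ that works for all coordinate vectors, and hence for all $c\ge0$.

Under each $A\in\mathcal F$, a winner still wins after raising her bid. An agent thus wins exactly when her bid reaches a threshold that does not depend on it, and she pays that threshold per click. Explore rounds ignore bids. This proves truthfulness within each round. Against an oblivious adversary, the sequence $Q^t$ does not depend on the bids, which gives the last claim of the theorem.

For the regret we may assume $\epsilon<1$. Put $\lambda=\epsilon^2/K$ and $\hat r^t(h,v)=\mathbb E_{A\sim Q^t}r^t(A,\hat c^t;h,v)$. Then $|\lambda\hat r^t|\le1$ and $\mathbb E_{w^t}\hat r^t\le0$. The potential argument used for Lemma 2 gives, for every $(h,v)$,
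$$\sum_t\hat r^t(h,v)\le\frac d\lambda+\lambda\sum_t\mathbb E_{w^t}(\hat r^t)^2.$$
Given the past, $x^t$ and $c^t$, the vector $\hat c^t$ has mean $c^t$, and each $\hat r^t(h,v)$ has second moment at most $2K/\epsilon$. Taking expectations,
$$\mathbb E\sum_t\mathbb E_{A\sim Q^t}r^t(A,c^t;h,v)\le\frac{Kd}{\epsilon^2}+2\epsilon T=3\epsilon T.$$
Apply this with $h$ the best expert and $v$ equal to $\mu$ rounded down. Exploration costs at most $\epsilon T$, rounding costs at most $1$, and corruption lowers the welfare of the best expert by at most $C$. Hence $\mathrm{Reg}(T)\le4\epsilon T+C+1$. ∎

### A.2 Auxiliary lemmas

**Lemma 10 (Freedman [10]).** *Let $Z_1,\dots,Z_n$ be martingale differences with $|Z_t|\le B$, whose conditional variances sum to at most $V$ almost surely. Then for every $s>0$,*
$$\Pr\Big\{\Big|\sum_tZ_t\Big|\ge s\Big\}\le2\exp\Big(-\frac{s^2}{2(V+Bs/3)}\Big).$$

**Lemma 11.** *Let $w>0$ and $f$ be functions on a finite set, let $\beta>0$, and let $g$ be the distribution proportional to $we^{\beta f}$. Then*
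$$\max f-\mathbb E_gf\le\frac1\beta\ln\frac{\sum w}{\min w}.$$

*Proof.* Normalize $w$ to sum to $1$. Then
$$\beta\,\mathbb E_gf=\mathrm{KL}(g\,\|\,w)+\ln\sum we^{\beta f}\ge\beta\max f+\ln\min w.\qquad∎$$
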